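\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}

\title{A Short Regret Analysis of ARS-UCB for Multi-armed Bandit\\ with Composite and Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stochastic multi-armed bandit problem in which each reward is paid in pieces over time and the player sees only the total paid in each slot. Wang, Wang and Huang gave a logarithmic regret bound for their ARS-UCB algorithm, which knows nothing about the delays. We give a short, self-contained proof of their theorem. Reward that arrives within its own round is a sum of independent variables, so Hoeffding's inequality applies to it. All other reward enters the regret linearly, so only its expectation is needed. The proof covers unbounded delays and every admissible sequence of round sizes. It also lowers the leading factor from $8\alpha$ to $6\alpha$ and allows $\alpha=4$.
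\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) model, a player repeatedly chooses one of $N$ arms and is compared with a player who always chooses the best one. The UCB policy \citep{auer2002} keeps the expected difference, or regret, logarithmic in the horizon $T$, provided that each reward is seen at once. In applications such as advertising, however, an action pays off over many later slots, and the payoffs of different actions cannot be told apart. Such feedback is called composite and anonymous.

\citet{wang2021} proposed the ARS-UCB algorithm for this setting. It runs UCB in rounds of increasing size and takes no information about the delays as input. Their main result (their Theorem~1) bounds its regret by $\sum_{i\ge2}8\alpha\log T/\Delta_i$ plus a constant, where $\alpha$ is the exploration parameter and the $\Delta_i$ are the reward gaps. Their proof seeks a two-sided confidence interval for each observed mean. For this it introduces a second, hidden confidence radius, estimates the variance of the reward crossing round boundaries, and applies Bernstein's inequality. A forced-exploration argument then compares the two radii, and the regret is divided among six families of events.

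Our starting point is that no such confidence interval is needed. Rewards are nonnegative, so reward arriving late from an earlier round can only raise an index. It therefore cannot spoil optimism for the best arm, and each unit of it credited to another arm adds at most four units to the regret bound. Our contributions are as follows:
\begin{enumerate}
\item We reduce the theorem to a bound on the expected late reward, using Hoeffding's inequality and one pathwise UCB calculation. There is no hidden radius, delay-variance parameter or forced exploration. For bounded delays the required bound takes one line.
\item We prove the required bound for unbounded delays in two short steps. These steps account for the dependence between the pending reward and the times at which the algorithm switches arms, which the original proof does not address.
\end{enumerate}

\subsection{Related Works}

The closest work is \citet{wang2021}, and we know of no other proof of their theorem. The algorithm is theirs, as are the observations that a round loses at most $d_1$ reward in expectation and that $k$ rounds contain at least $k^2/2$ pulls. We use none of their lemmas. Their Lemma~1 bounds the moments of the reward crossing a round boundary as if that boundary were a fixed time, and applies Bernstein's inequality to a sum of dependent observations. We do not see how to justify these steps, because pending reward lowers the current arm's index and can itself cause a switch. Their paper also has separate results on adversarial rewards, which we do not treat.

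\citet{pikeburke2018} noticed the same kind of dependence in their elimination algorithm, and removed it by discarding the observations in a ``bridge period''. ARS-UCB has no such period. The issue disappears when the pending reward is bounded almost surely, as in \citet{garg2019} and \citet{mondal2023}, who charge a fixed error to each phase. That assumption excludes even geometrically distributed delays.

We also borrow several standard tools. The UCB calculation follows \citet{auer2002}, and our tail bound on the pending reward is analogous to the bound on outstanding observations in \citet{joulani2013}. Bounding an error term by a fraction of the regret is the self-bounding technique; see, e.g., \citet{zimmert2021}. Finally, we use an easy special case of the inequality of \citet{feige2006}, which we prove by the fourth moment method \citep{berger1997,he2010}.

\section{Stochastic MAB with Composite and Anonymous Rewards}

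Section~\ref{sec:model} recalls the model of \citet{wang2021}. Section~\ref{sec:alg} gives their algorithm, the regret bound and a proof sketch. The complete proof is in the appendix.

\subsection{Model Setting}\label{sec:model}

There are $N\ge2$ arms. In slot $t$ the player pulls an arm $a(t)$, which produces a fresh sample $\bm r(t)=(r_1(t),r_2(t),\dots)$ from a distribution $D_{a(t)}$ on nonnegative sequences with $\|\bm r\|_1\le1$. The coordinates of one vector may depend on each other arbitrarily. The piece $r_\tau(t)$ is paid in slot $t+\tau$, and in slot $t$ the player observes only $Y(t)\triangleq\sum_{\ell<t}r_{t-\ell}(\ell)$.

Let $s_i\triangleq\E_{D_i}\|\bm r\|_1$. Arm~1 is the best arm, and $\Delta_i\triangleq s_1-s_i>0$ for $i\ge2$. If $N_i(t)$ counts the pulls of arm $i$ in slots $1,\dots,t$, the regret is $Reg(T)\triangleq\sum_{i\ge2}\Delta_i\E[N_i(T)]$. The delays are measured by
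\[
p(j)\triangleq\max_i\E_{D_i}\Big[\sum_{\tau\ge j}r_\tau\Big],
\qquad d_1\triangleq\sum_{j\ge1}p(j)<\infty .
\]

\subsection{ARS-UCB Algorithm}\label{sec:alg}

Fix $f:\mathbb N_+\to\mathbb N_+$ and put $F(k)\triangleq f(1)+\dots+f(k)$. The $k$-th \emph{round} of an arm consists of $f(k)$ consecutive pulls of that arm. A \emph{decision time} is a slot $t\ge Nf(1)$ in which a round ends. The reward credited to arm $i$ and the index of arm $i$ are
\[
M_i(t)\triangleq\sum_{\ell\le t}\I[a(\ell)=i]\,Y(\ell),
\qquad
u_i(t)\triangleq\min\Big\{\frac{M_i(t)}{N_i(t)}+\sqrt{\frac{\alpha\log t}{N_i(t)}},\,1\Big\}.
\]

\begin{algorithm}[ht]
\caption{ARS-UCB \citep{wang2021}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $f$, $\alpha$.
\STATE Play the first round of every arm.
\FOR{each decision time $t<T$}
\STATE Select an arm with the largest $u_i(t)$. Break ties by the smallest $N_i(t)$, then arbitrarily.
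\STATE Play the next round of that arm, starting in slot $t+1$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\alpha\ge4$. Suppose that (i) $f$ is strictly increasing, and (ii) there is $k_0$ with $f(k+1)\le F(k)$ for all $k>k_0$. Then for every $T\ge1$, ARS-UCB satisfies
\[
Reg(T)\le\sum_{i=2}^N\frac{6\alpha\log T}{\Delta_i}+c_f(d_1,N),
\]
where $c_f(d_1,N)$ depends only on $f$, $d_1$ and $N$.
\end{theorem}

This implies Theorem~1 of \citet{wang2021}, which assumes $\alpha>4$, has $8\alpha$ in place of $6\alpha$, and lets the constant depend also on $\alpha$ and on a variance parameter $d_2$. The conditions on $f$ are the same. (Their word ``increasing'' is meant strictly, since they deduce $F(k)\ge k(k+1)/2$ from it.) As in their theorem, the constant does not depend on the gaps.

\begin{remark}
Neither statement specifies the additive constant, and we have not optimized it. Our proof gives a value doubly exponential in $d_1$, which is larger than the value suggested by their calculation.
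\end{remark}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
Call a piece of reward \emph{prompt} if it is paid in the round that generated it, and \emph{late} otherwise. The usual UCB calculation, applied to prompt reward, bounds the regret up to an error $4\E[B]$, where $B$ is the late reward credited to sub-optimal arms. Since the rounds grow, this error can be absorbed if it is a small multiple of $\sqrt{\log T}$ per sub-optimal round.

Deleting one reward vector changes $M_1$ by at most one. So reward escapes from arm~1 only after a \emph{close call}, a time when one unit less could make the algorithm switch, and each close call costs at most $d_1$ in expectation. The exploration bonus of arm~1 shrinks while that arm is played. Hence a close call is soon followed by a real switch with constant probability, and close calls are few.
\end{proof}

\section{Conclusion}

The regret bound for ARS-UCB follows from concentration of the prompt reward and a bound on the mean of the late reward. The argument needs only $d_1<\infty$ and leaves the algorithm unchanged. It does not determine the true dependence of the additive constant on $d_1$, which is a natural question for future work.

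\appendix
\section*{Appendix}

We state each lemma where it is used and prove it after the theorem.

\section{Proof of Theorem~\ref{thm:main}}

Throughout, $C$ denotes a constant that depends only on $f,d_1,N$ and may change from line to line. Put
\[
H\triangleq\sum_{i\ge2}\frac{\log T}{\Delta_i},\qquad
\varepsilon\triangleq\frac1{800(1+d_1)},\qquad
J\triangleq\big\lceil\varepsilon\sqrt{\log T}\,\big\rceil .
\]
Since $Reg(T)\le T$, we may assume that $T\ge Nf(1)$ and $\varepsilon\sqrt{\log T}\ge3$. Condition~(i) gives $f(k)\ge k$, and hence $k(k+1)/2\le F(k)\le f(k)^2$.

We let the algorithm run past $T$ forever, with the $m$-th pull of arm $i$ reading the $m$-th vector of an i.i.d.\ sequence drawn in advance from $D_i$. The \emph{history} up to a slot includes the whole of every vector read so far. Given the history, the unread vectors are independent and have their original laws.

Write $M_i(t)=V_i(t)+B_i(t)$, where $V_i(t)$ is the reward paid in the round that generated it (prompt) and $B_i(t)\ge0$ is the rest (late). Let $B\triangleq\sum_{i\ge2}B_i(T)$, and let $Q(t)\triangleq\sum_{\ell\le t}\sum_{\tau>t-\ell}r_\tau(\ell)$ be the reward pending after slot $t$. A decision time $t$ is \emph{good} if
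\begin{align}
|V_i(t)-N_i(t)s_i|+1&\le0.9\sqrt{N_i(t)\log t}\quad\text{for all }i,\label{eq:goodV}\\
Q(t)+2&\le0.05\,\varepsilon\log t,\label{eq:goodQ}
\end{align}
and \emph{bad} otherwise. Let $\rho$ be the supremum of the bad decision times, or $0$ if there are none.

\begin{lemma}\label{lem:good}
$\E[\rho]\le C$.
\end{lemma}

Fix $i\ge2$. Consider the last round of arm $i$ that begins by slot $T$, and let $n$ be the number of earlier pulls of arm $i$. By (i) and (ii), $N_i(T)\le2n+f(k_0+1)$. If this is the arm's first round, or if it was selected at a bad time, then $n\le\rho$. Otherwise it was selected at a good time $t<T$, and $u_i(t)\ge u_1(t)\ge s_1$ by $M_1\ge V_1$ and Eq.~\eqref{eq:goodV}. Thus $ns_1\le M_i(t)+\sqrt{\alpha n\log t}$. Using Eq.~\eqref{eq:goodV} for arm $i$, the bound $0.9\le0.5\sqrt\alpha$ and the AM--GM inequality, we get
\[
n\Delta_i\le1.5\sqrt{\alpha n\log T}+B_i(T)
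\le\frac{n\Delta_i}2+\frac{9\alpha\log T}{8\Delta_i}+B_i(T).
\]
In every case, therefore, $n\Delta_i\le2.25\,\alpha\log T/\Delta_i+2B_i(T)+\rho$. Summing over $i$ and applying Lemma~\ref{lem:good},
\begin{equation}\label{eq:ucb}
Reg(T)\le4.5\,\alpha H+4\E[B]+C.
\end{equation}

Let $K$ be the number of rounds of sub-optimal arms that begin by slot $T$. An arm that has begun $k$ rounds has at least $k(k-1)/2+1\ge k^2/4$ pulls. So AM--GM also gives
\begin{equation}\label{eq:rounds}
\sqrt{\log T}\;\E[K]\le\sum_{i\ge2}\E\Big[2\sqrt{N_i(T)\log T}\Big]\le Reg(T)+H.
\end{equation}

It remains to compare $B$ with $K$. (If all delays are at most $d$, then $B\le dK$, and Eqs.~\eqref{eq:ucb} and \eqref{eq:rounds} already give the bound, with a constant depending on $d$.) Say that arm~1 is \emph{challenged} at a decision time if some $i\ge2$ has $u_i>u_1$, or has $u_i=u_1$ and $N_i\le N_1$. If arm~1 is not challenged, it is selected. Lowering $M_1$ never removes a challenge. A \emph{close call} is a decision time $t$ with $a(t)=1$ at which arm~1 would be challenged if $M_1(t)$ were replaced by $M_1(t)-1$. Let $W$ be the number of close calls $t<T$.

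\begin{lemma}\label{lem:late}
$\E[B]\le f(1)+d_1\E[K+W]$.
\end{lemma}

\begin{lemma}\label{lem:close}
$\E[W]\le\E[\rho]+20(J+1)\E[K]$.
\end{lemma}

Since $1+20(J+1)\le40\varepsilon\sqrt{\log T}$, the three lemmas and Eq.~\eqref{eq:rounds} give
\[
4\E[B]\le160\,\varepsilon d_1\big(Reg(T)+H\big)+C\le0.2\big(Reg(T)+H\big)+C.
\]
By Eq.~\eqref{eq:ucb}, $0.8\,Reg(T)\le(4.5\alpha+0.2)H+C\le4.8\,\alpha H+C$. This proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:good}}

Let $V_{i,k}$ be the prompt reward of the first $k$ rounds of arm $i$, as determined by its pre-drawn sequence, and let $n=F(k)$. A pull followed by $j$ more slots in its round contributes $\sum_{\tau\le j}r_\tau$, whose mean lies in $[s_i-p(j+1),s_i]$. For the $m$-th pull of the arm, $j$ depends only on $m$ and $f$. So $V_{i,k}$ is a sum of $n$ independent variables in $[0,1]$, and $|\E[V_{i,k}]-ns_i|\le kd_1\le d_1\sqrt{2n}$. Put $b=1+\sqrt2\,d_1$. For $y\ge1$, Hoeffding's inequality gives
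\[
\Pr\Big[|V_{i,k}-ns_i|+1>0.9\sqrt{n\log y}\Big]
\le2\exp\Big(-2\big(0.9\sqrt{\log y}-b\big)_+^2\Big)\le Cy^{-1.6},
\]
where the last step uses $2\cdot0.9^2>1.6$. If Eq.~\eqref{eq:goodV} fails at a decision time $t\ge m$, then this event occurs for some $i,k$ with $y=\max\{m,F(k)\}\le t$. The probability of such a failure is therefore at most
\[
C\sum_{k\ge1}\max\{m,F(k)\}^{-1.6}\le Cm^{-1.05}\sum_{k\ge1}(k^2/2)^{-0.55}\le Cm^{-1.05}.
\]

Next fix a slot $t$. The $\ell$-th summand of $Q(t)$ lies in $[0,1]$ and has mean at most $p(t-\ell+1)$ given the history before slot $\ell$. Let $\theta=60/\varepsilon$. Since $e^{\theta x}\le1+e^\theta x$ on $[0,1]$, successive conditioning gives $\E[e^{\theta Q(t)}]\le\exp(e^\theta d_1)$. By Markov's inequality, Eq.~\eqref{eq:goodQ} fails at $t$ with probability at most $Ct^{-3}$.

Hence $\Pr[\rho\ge m]\le Cm^{-1.05}+C\sum_{t\ge m}t^{-3}$, which is summable over $m\ge1$.\qed

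\subsection{Proof of Lemma~\ref{lem:late}}

We sort the reward in $B$ by the pull that generated it. Given the history at its start, a round generates at most $\sum_jp(j)=d_1$ late reward in expectation. So the sub-optimal rounds contribute at most $d_1\E[K]$. The first round of arm~1 contributes at most $f(1)$.

Now fix a slot $\ell>Nf(1)$ and a history before it for which $a(\ell)=1$. Consider an imaginary continuation in which $\bm r(\ell)$ is replaced by zero and arm~1 is played forever, in its usual rounds. Let $\sigma_\ell\in[\ell,\infty]$ be the first decision time from $\ell$ on at which arm~1 is challenged in this continuation. Given the history, $\sigma_\ell$ is independent of $\bm r(\ell)$.

As long as the real game stays with arm~1, its value of $M_1$ exceeds the imaginary one by an amount in $[0,1]$, while the pull counts and the other indices agree. It follows that the real game plays arm~1 throughout $[\ell,\sigma_\ell]$, and that $\sigma_\ell$, if finite, is a close call of the real game. The pull in slot $\ell$ thus contributes at most $\I[\sigma_\ell<T]\sum_{\tau>\sigma_\ell-\ell}r_\tau(\ell)$ to $B$. By independence, all these pulls together contribute in expectation at most
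\[
\E\Bigg[\sum_{\ell>Nf(1):\,a(\ell)=1}\I[\sigma_\ell<T]\,p(\sigma_\ell-\ell+1)\Bigg]
\le\E\Bigg[\sum_{\text{close calls }t<T}\ \sum_{\ell\le t}p(t-\ell+1)\Bigg]
\le d_1\E[W].
\]
Adding the three contributions proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:close}}

Condition on the history up to a good close call $t<T$. We show that, with probability at least $1/20$, the algorithm leaves arm~1 after at most $J$ further rounds. Put
\[
n=N_1(t)=F(k),\qquad h=F(k+J)-F(k),\qquad
w=\sqrt{\frac{\log t}{n}},\qquad \mu=\frac{M_1(t)-1}{n}.
\]
Eq.~\eqref{eq:goodV} gives $s_1\le\mu+0.9w$. Since $h\ge Jf(k)\ge J\sqrt n$, we have $hw\ge\varepsilon\log t$. So Eq.~\eqref{eq:goodQ} gives $Q(t)+2\le0.05hw$, and it also gives $\log t\ge20$.

Let $hs_1+\xi$ be the total reward in the next $h$ vectors of arm~1, and let $v=\E[\xi^2]$. Then $\Pr[\xi\le1]\ge1/20$. For $v\le1/2$ this follows from Chebyshev's inequality. For $v>1/2$ we have $\E[\xi^4]\le3v^2+v\le5v^2$, because $\xi$ is a sum of independent centered variables in $[-1,1]$. Also $\E|\xi|=2\E[|\xi|\,\I[\xi<0]]\le2\sqrt{v\Pr[\xi<0]}$. H\"older's inequality now gives $v^3\le(\E|\xi|)^2\,\E[\xi^4]\le20v^3\Pr[\xi<0]$, as required.

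Suppose that $\xi\le1$ and that arm~1 is played through slot $t+h$. Then
\[
M_1(t+h)\le M_1(t)+Q(t)+hs_1+1\le(n+h)\mu+0.95hw.
\]
Moreover, $\log(t+h)\le\log t+h/n\le w^2(n+0.05h)$. So AM--GM and $\sqrt\alpha\ge2$ give
\[
\sqrt{\alpha(n+h)\log(t+h)}\le\sqrt\alpha\,w\,(n+0.525h)\le(n+h)\sqrt\alpha\,w-0.95hw.
\]
Adding these inequalities and dividing by $n+h$ yields $u_1(t+h)\le\min\{\mu+\sqrt\alpha\,w,1\}$. The right side is the lowered index that some arm $i$ challenges at time $t$. Between $t$ and $t+h$, the index $u_i$ does not decrease, $N_i$ stays fixed, and $N_1$ strictly increases. Hence arm $i$ is strictly preferred to arm~1 at time $t+h$, which proves the claim.

Finally, call a maximal block of consecutive pulls of arm~1 a \emph{stint}. A stint that contains a close call $t<T$ directly follows a sub-optimal round, so there are at most $K$ such stints. Each has at most $J+1$ decision times followed by at most $J$ further rounds of the stint. By the claim, the expected number of good close calls before $T$ is therefore at most $20(J+1)\E[K]$. There are at most $\rho$ bad ones.\qed

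\end{document}
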